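# Asymptotically Optimal Performance Guarantees for Multi-Task Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

From $n$ sampled tasks and $m$ rollouts per task, Schnitzer et al. (2026) certify a lower bound on the probability that a policy meets a performance threshold on a new task. We give a certificate that is sound in finite samples for every task distribution and every bounded metric, and we determine its shortfall to first order. Certificates built from per-task confidence bounds lose at least order $m^{-1/2}$ to rollout noise, however large $n$ is. Ours loses order $(m\log n)^{-1/2}$, falling to $1/m$ when tasks are plentiful, and it adapts to the unknown return distribution of each task. A matching lower bound shows that no sound certificate has a smaller leading constant.

## 1 Introduction

Before deploying a multi-task policy, one wants to know its *safety* $S$: the probability that its expected return on a new task is at least a threshold $B$. The main theorem of Schnitzer et al. (2026, Theorem 5.1) bounds $S$ by computing a lower confidence bound for each sampled task and counting the bounds that reach $B$. Tasks slightly above the threshold are then counted as failures. Sampling more tasks does not remove this loss.

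We give each undecided task a signed *score* instead. Its expectation never exceeds the indicator that the task meets the threshold. A single score is very noisy, but the sum resolves differences in performance that no single task's rollouts could detect.

Under a local continuity condition, as $m\to\infty$ with $n\ge m$, the resulting certificate falls short of $S$ by at most

$$
\Delta=z_{\gamma,\delta}\sqrt{\frac{S(1-S)}{n}}+\frac{\pi f(B)\,\bar\sigma}{d},
\qquad
d=\inf_{u>0}\frac{\log(n/\sqrt m)+2m\log\cosh u}{2u},
\tag{1}
$$

up to lower-order terms. Here $z_{\gamma,\delta}$ is a difference of normal quantiles, $f$ is the density of task performance, and $\bar\sigma$ is the average standard deviation of the return over tasks at the threshold. The first term would be present even if performances were observed exactly. The second is the price of rollout noise. We have $d\sim\sqrt{m\log(n/\sqrt m)}$ if $\log n=o(m)$, and $d=m$ if $n\ge4^m\sqrt m$.

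We also prove that (1) cannot be improved, including the constant $\pi$. This holds at every task distribution with a continuous positive density over the return laws on a finite set, even for certificates designed for that distribution.

The main difficulty is that return laws are unknown and differ between tasks, so there is no fixed noise distribution to deconvolve. We handle this with polynomials in the entire return law rather than in its mean. Along the way, we show that the earlier theorem needs a restriction on its per-task confidence level, and we give a version that needs none.

## 2 Related Work

**Certificates from per-task bounds.** Schnitzer et al. (2026) build on the scenario analysis of Schnitzer, Abate and Parker (2025). Both reduce each task to one confidence bound. Proposition 6.1 shows that this reduction precludes the optimal rate.

**Inference for mixing distributions.** For binary metrics, $S$ is a tail probability of the mixing distribution of a binomial mixture. Brennan et al. (2020) and Basu et al. (2023) give finite-sample confidence bounds when the noise family is known, and the latter ask whether smaller assumption-free intervals exist. Proposition 6.2 separates our certificate from the former by an unbounded factor.

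Tian et al. (2017) and Vinayak et al. (2019) obtain the rates $1/m$ and $(m\log n)^{-1/2}$ for estimation in Wasserstein distance. A recent preprint (arXiv:2612.48663) studies minimax rates for threshold metrics such as majority-vote accuracy. These orders of magnitude are therefore familiar for binary data. Our contribution is the exact constant for sound certificates, at every growth rate of $n$, with unknown task-dependent return laws.

**Adaptive simulation.** Giles and Haji-Ali (2019) and Lee and Valiant (2021) estimate similar probabilities by allocating rollouts adaptively, under density or gap assumptions. We keep the fixed design of Schnitzer et al. and need neither assumption for soundness.

**Origins of the tools.** Bounding a distribution function by one-sided polynomials goes back to Chebyshev, Markov and Stieltjes. We use Beurling's extremal function (Vaaler, 1985). Unbiased estimation of approximating polynomials, sample splitting and moment-matching lower bounds are standard in functional estimation (Lepski et al., 1999; Cai and Low, 2011; Wu and Yang, 2016).

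The encoding of a return as a phase $e^{2i\arctan y}$ comes from the quantum mean estimator of Kothari and O'Donnell (2023). Taking the logarithm of the associated analytic function is a device from the Markov moment problem (Krein and Nudelman, 1977). We also use the growth bound for polynomials due to Lundin (1985) and Baran (1992), and the influence function of Catoni (2012).

## 3 Background

**Tasks and returns.** Fix a policy. A task $\mathcal M\sim\mathcal D$ determines the law of the observed return $X$ of one rollout, which we rescale to $[0,1]$. Let $J$ and $\sigma$ be its mean and standard deviation. For monotone infinite-horizon metrics, $J$ is a lower bound on the true performance, so all soundness statements carry over.

**Binomial bounds.** For real $y$, put $j=\min\{n,\lceil y\rceil\}$. Let $\mathrm{CP}_\delta(y)$ be the $\delta$-quantile of $\mathrm{Beta}(j,n-j+1)$, or $0$ if $j\le0$. This function is nondecreasing in $y$. If $Y\sim\mathrm{Bin}(n,p)$, then $\Pr[\mathrm{CP}_\delta(Y)>p]\le\delta$ (Clopper and Pearson, 1934).

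**Beurling's function.** Let

$$
\mathsf B(x)=\Big(\frac{\sin\pi x}{\pi}\Big)^2\Big(\sum_{j\ge0}\frac1{(x-j)^2}-\sum_{j\ge1}\frac1{(x+j)^2}+\frac2x\Big),
\qquad b(t)=\frac{1-\mathsf B(-t/2\pi)}2 .
$$

We use the following facts from Vaaler (1985, Sections 1–2). The error $\mathcal E(t)=\mathbf 1\{t\ge0\}-b(t)$ satisfies

$$
0\le\mathcal E(t)\le\min\{1,4/t^2\},\qquad \int_{\mathbb R}\mathcal E=\pi .
\tag{2}
$$

Moreover, $b'(t)=O((1+t^2)^{-1})$, and $g(\xi)=\int b'(t)e^{-i\xi t}dt$ vanishes for $|\xi|\ge1$. We set $A=2\int|b'|$, an absolute constant.

**Polar forms.** Regard a law $P$ on a finite set as a probability vector. A polynomial $Q(P)$ of degree at most $m$ has a unique *polar form*: a symmetric function of $m$ such vectors, affine in each, that equals $Q$ on the diagonal. Evaluating it at the point masses of $m$ independent draws from $P$ gives an unbiased estimator of $Q(P)$.

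## 4 Problem Setting

We draw $n$ tasks independently from $\mathcal D$ and observe independent rollout returns in each. Fix $B\in(0,1)$, and write $S=\Pr_{\mathcal M\sim\mathcal D}[J\ge B]$.

**Definition 4.1 (Soundness and gap).** A *certificate* $L=1-\varepsilon$ is a possibly randomised function of the observed returns. It is *sound* if $\Pr[S\ge L]\ge1-\delta$ for every task distribution. For $\gamma\in(\delta,1)$, its *gap* $\mathrm{Gap}_\gamma(L)$ at $\mathcal D$ is the $\gamma$-quantile of $S-L$.

We write $z_{\gamma,\delta}=\Phi^{-1}(\gamma)-\Phi^{-1}(\delta)$, where $\Phi$ is the standard normal distribution function. The next condition is used only to evaluate gaps.

**Definition 4.2 (Regularity).** $\mathcal D$ is *regular at $B$* if

- $J$ has a density $f$ near $B$ that is continuous and positive at $B$, and
- the conditional law of $\sigma$ given $J=x$ converges weakly as $x\to B$.

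We denote a variable with the limiting law by $\sigma_B$, and put $\bar\sigma=\mathbb E\sigma_B$.

### 4.1 Illustrative Example

Let $\tilde J_i$ be per-task lower bounds that each fail with probability at most $\beta$. Let $k(B)$ be the number of them below $B$. Schnitzer et al. (2026) certify $1-\varepsilon$ whenever, for some $K\le n-k(B)$,

$$
\Pr[\mathrm{Bin}(n-k(B),1-\beta)\ge K]-1+\frac{\delta}{n+1}=\Pr[\mathrm{Bin}(n,\varepsilon)\le n-K].
\tag{3}
$$

This implies $1-\varepsilon\le\mathrm{CP}_{\delta/(n+1)}(n-k(B))$. A union bound therefore confirms soundness for $\beta\le\delta/(n+1)$, which is essentially the range they recommend.

Their theorem is stated for all $\beta$, and in that generality it fails. Take $n=200$, $m=1$ and $\beta=\delta=B=0.01$. Let every task have success probability $0.0099$, so that $S=0$. The per-task Clopper–Pearson bound is $0.01$ after a success and $0$ otherwise.

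With $K=1$, equation (3) reads $\delta/201-\beta^{\,n-k(B)}=1-\varepsilon^n$. It certifies positive safety as soon as three rollouts succeed. That event has probability above $0.3$, whereas $\delta=0.01$. The cause is selection: a bound retained because it reached $B$ need not be valid with conditional probability $1-\beta$.

## 5 Computing Performance Certificates

We first construct the scores and then aggregate them across tasks. Finally, we show that the resulting gap is optimal.

### 5.1 Scoring Undecided Tasks

Fix an integer $\kappa\ge1$. Before scoring, round each return independently and without bias to a neighbouring point of $\{0,1/\kappa,\dots,1\}$. This preserves $J$ and adds at most $1/(4\kappa^2)$ to the variance. Let $P$ be the law of the rounded return $X$.

For a scale $s>0$, put $y=(X-B)/s$ and $\omega=e^{2i\arctan y}$. Define coefficients $a_k(P)$ by

$$
h_P(z)=\mathbb E_P\frac{1-z\omega}{1+z\omega},\qquad \log h_P(z)=\sum_{k\ge1}a_k(P)z^k\qquad(|z|<1).
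$$

For an integer $N\ge1$, let

$$
Q_{s,N}(P)=\frac12-\tau-\frac1\pi\sum_{k=1}^{N-1}\operatorname{Im}\big(g(k/N)\,a_k(P)\big),
\qquad
\tau=\int_{|t|\ge2N\arctan s}|b'(t)|\,dt .
\tag{4}
$$

To describe this function, consider

$$
R_P(\theta)=\mathbb E_P\tan(\arctan y-\theta/2).
$$

Since $|y|\le1/s$, it is continuous and strictly decreasing on the window $|\theta|<2\arctan s$, and $R_P(0)=(J-B)/s$. Let $\theta_P$ be its zero in the window. If there is none, take the right endpoint when $R_P>0$ and the left endpoint when $R_P<0$. Thus $\theta_P\ge0$ exactly when $J\ge B$.

**Lemma 5.1 (Polynomial minorant).** *$Q_{s,N}$ is a real polynomial in $P$ of degree at most $N-1$. For every law $P$ on the grid, $|Q_{s,N}(P)|\le A$ and*

$$
0\le\mathbf 1\{J\ge B\}-Q_{s,N}(P)\le\mathcal E(N\theta_P)+2\tau .
$$

The inequality holds for every $s$, so a poor choice of scale cannot harm soundness. Near the threshold, $\theta_P\approx2s(J-B)/(s^2+\sigma^2)$. The best choice is $s\approx\sigma$, for which the minorant resolves differences of order $\sigma/N$.

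The *score* of a task is the polar form of $Q_{s,N}$ evaluated at its rollouts. Its second moment is controlled by

$$
\Psi(D,m,\kappa)=\mathbb E\exp\big(2D\operatorname{arcosh}\Xi^{-1/2}\big),\qquad \Xi\sim\mathrm{Beta}(m+1,\kappa),
$$

which is finite for $D\le m$.

**Lemma 5.2 (Second moment).** *Let $Q$ be a real polynomial of degree at most $D\le m$, bounded in absolute value by $A$ on the laws on $\kappa+1$ points. Let $Z$ be its polar form at $m$ independent draws from any such law. Then $\mathbb EZ^2\le A^2\Psi(D,m,\kappa)$.*

Both lemmas are proved in Appendix A.

### 5.2 Certifying Safety on New Tasks

Split the rollouts of task $i$ in advance into a *pilot* and $m_i'$ *held-out* rollouts. The pilot identifies the undecided tasks and sets their scales.

**Theorem 5.3 (Safety Certificate).** *Let $0<\alpha<\delta<1$ and $0\le\beta<1$. Let $\tilde J_i$ be computed from the pilot of task $i$ and satisfy $\Pr[\tilde J_i>J_i\mid\mathcal M_i]\le\beta$.*

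*Using only the pilots, choose a set $U\subseteq\{i:\tilde J_i<B\}$, scales $s_i>0$ and integers $1\le N_i\le m_i'+1$. For $i\in U$, let $Z_i$ be the score for $Q_{s_i,N_i}$ on the held-out rollouts. Put*

$$
V=A^2\sum_{i\in U}\Psi(N_i-1,m_i',\kappa),\qquad \lambda=\sqrt{2\log(1/\alpha)/V},
$$

$$
\tilde Y=n-k(B)+\frac1\lambda\sum_{i\in U}\log\Big(1+\lambda Z_i+\frac{\lambda^2Z_i^2}2\Big)-\sqrt{2V\log(1/\alpha)},
$$

*with $\tilde Y=n-k(B)$ if $U$ is empty. Then, for every task distribution,*

$$
\Pr[S\ge1-\varepsilon]\ge1-\delta,\qquad\text{where}\qquad
1-\varepsilon=\max\Big\{0,\frac{\mathrm{CP}_{\delta-\alpha}(\tilde Y)-\beta}{1-\beta}\Big\}.
\tag{5}
$$

*If $U$ is empty by design, one may take $\alpha=0$.*

*Proof sketch.* By the two lemmas, $\tilde Y$ is a lower confidence bound on the number of tasks with $\max\{J_i,\tilde J_i\}\ge B$. That number is stochastically dominated by $\mathrm{Bin}(n,S+\beta(1-S))$. Inverting the binomial tail gives (5). Appendix B contains the details and a version that covers all thresholds simultaneously. ∎

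With no held-out rollouts and $U=\emptyset$, the theorem uses the same inputs as (3) and is valid for every $\beta$. For $\beta\le\delta/(n+1)$, this special case is at least as large as the certificate from (3) on every data set (Appendix B).

### 5.3 Optimality of the Certificate

In both theorems below, $B,\delta,\gamma$ and $\mathcal D$ are fixed, $m\to\infty$, and $n\ge m$ grows at an arbitrary rate.

**Theorem 5.4 (Gap of the certificate).** *Choose the parameters in Theorem 5.3 as in Appendix C, which requires no knowledge of $\mathcal D$. If $\mathcal D$ is regular at $B$, then*

$$
\mathrm{Gap}_\gamma(1-\varepsilon)\le\Delta+o(n^{-1/2}+d^{-1}).
$$

*Proof sketch.* About $n/\sqrt m$ tasks are undecided. The definition of $d$ makes the second moment of a score of degree $d$ roughly $n/\sqrt m$ as well. At a slightly smaller degree, the total noise is negligible. By (2), the remaining bias per task is asymptotically at most $\pi f(B)\bar\sigma/d$. See Appendix C. ∎

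**Theorem 5.5 (Matching lower bound).** *Let returns take values $x_0<\dots<x_\kappa$, with $x_0<B<x_\kappa$. Suppose that under $\mathcal D$ the return law has a continuous positive density on the closed probability simplex. Then $\mathcal D$ is regular at $B$, and every sequence of sound certificates satisfies*

$$
\mathrm{Gap}_\gamma(L)\ge(1-o(1))\,\Delta .
$$

*The certificates may depend on $\mathcal D$, and need only be sound for task distributions with these return values.*

*Proof sketch.* Through each return law with mean $B$ we draw a closed curve that crosses the threshold. Along it, we gather mass onto equally spaced points, one of which lies just below the threshold. This lowers the safety by almost $\pi f(B)\bar\sigma/d$ and cannot be detected from the data. Reweighting the two sides of the threshold gives the first term of $\Delta$. See Appendix D. ∎

For binary metrics, $\bar\sigma=\sqrt{B(1-B)}$. The restriction $n\ge m$ loses nothing. If $m>n$, using only $n$ rollouts per task already makes the second term of (1) negligible, and the reweighting argument shows that the first is necessary for every $m$.

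## 6 Comparison to Existing Guarantees

We compare the certificates on binary metrics, where all the methods apply. The proofs are in Appendix E.

Call $L(\tilde J_1,\dots,\tilde J_n)$ a *bound-based rule* if it is sound whenever the pairs $(J_i,\tilde J_i)$ are i.i.d. with $\Pr[\tilde J_i>J_i\mid J_i]\le\beta$. The certificate (3) with $\beta\le\delta/(n+1)$ is an example.

**Proposition 6.1.** *Let $0<\beta\le1/4$, and let $\tilde J_i\in[0,1]$ be given by any deterministic lower confidence bound of level $1-\beta$ from $m$ binary rollouts. For every $n$ and $\mathcal D$, every bound-based rule satisfies, with probability at least $1-\delta$,*

$$
S-L\ge\frac14\Pr\Big[B\le J\le B+\tfrac12\sqrt{B(1-B)\log(1/\beta)/m}\Big].
$$

At a regular $\mathcal D$, such rules lose at least order $m^{-1/2}$. With the recommended $\beta\approx\delta/n$ and $\log n=O(m)$, they lose at least order $\sqrt{(\log n)/m}$. This exceeds the rollout term in (1) by a factor of order $\log n$.

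The certificate of Brennan et al. (2020) is the least mass above $B$ among all mixing distributions whose success-count distribution function is uniformly within $\sqrt{\log(2/\delta)/(2n)}$ of the empirical one.

**Proposition 6.2.** *Let $J$ be uniform on $[0,1]$ and $n=\lceil m\log m\rceil$. With probability at least $1-\delta-o(1)$, that certificate falls short of $S$ by at least $c/\sqrt{m\log\log m}$, for a constant $c>0$.*

For this design the two terms of (1) are balanced, and our gap is $O(1/\sqrt{m\log m})$.

Finally, any binary method can be applied to a real-valued return by replacing $X$ with a Bernoulli$(X)$ draw. If $J$ has a continuous positive density on $[0,1]$, Theorem 5.5 shows that this forces the constant $\sqrt{B(1-B)}$ in place of $\bar\sigma$. The ratio of the two can be arbitrarily large.

## 7 Conclusion

Scoring undecided tasks gives a finite-sample safety certificate whose gap is optimal to first order. Two limitations remain. The optimality statements are asymptotic, and our tuning converges slowly, so we make no claim about the gain from scoring at small budgets. Also, the lower bound concerns task distributions that fill a simplex of return laws. More degenerate distributions may admit smaller gaps.

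## A Properties of the Per-Task Scores

### A.1 Proof of Lemma 5.1

The function $h_P$ has positive real part in the unit disc, and $h_P(0)=1$. Hence $\log h_P$ is analytic there, with imaginary part in $(-\pi/2,\pi/2)$. Since

$$
h_P(z)=1+2\sum_{k\ge1}(-z)^k\,\mathbb E_P\omega^k,
$$

the coefficient $a_k(P)$ is a polynomial of degree at most $k$ in the linear functionals $\mathbb E_P\omega,\dots,\mathbb E_P\omega^k$. This proves the degree bound.

The identity $(1-e^{2ix})/(1+e^{2ix})=-i\tan x$ gives $h_P(e^{-i\theta})=-iR_P(\theta)$. As $h_P$ is a nonzero rational function, it has finitely many zeros and poles. Therefore, for almost every $\theta$,

$$
\chi(\theta):=\mathbf 1\{R_P(\theta)>0\}=\frac12-\frac1\pi\lim_{r\uparrow1}\operatorname{Im}\log h_P(re^{-i\theta}).
$$

For $r<1$, set $\theta=t/N$ and integrate the power series against $b'(t)$. Only the terms with $k<N$ survive, because $g$ vanishes outside $(-1,1)$. Letting $r\uparrow1$ by dominated convergence, and using $\int b'=1$, we obtain

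$$
Q_{s,N}(P)+\tau=\int_{\mathbb R}b'(t)\,\chi(t/N)\,dt .
$$

In particular, $|Q_{s,N}(P)|\le A$.

On the window, $\chi(\theta)=\mathbf 1\{\theta<\theta_P\}$. So the last integral differs from $\int_{-\infty}^{N\theta_P}b'=b(N\theta_P)$ by at most $\tau$. Thus

$$
b(N\theta_P)-2\tau\le Q_{s,N}(P)\le b(N\theta_P).
$$

The claim follows from (2), since $b(N\theta_P)=\mathbf 1\{J\ge B\}-\mathcal E(N\theta_P)$. ∎

### A.2 Proof of Lemma 5.2

**Growth off the simplex.** Let $\mathbf z$ be a complex vector with $\sum_xz_x=1$ and $\sum_x|z_x|=\cosh u$, where $u\ge0$. We claim that

$$
|Q(\mathbf z)|\le Ae^{Du}.
\tag{6}
$$

If $u=0$, then $\mathbf z$ is a probability vector and the claim holds. Otherwise, write $z_x=(v_x+iv_x')^2$ with real vectors $v,v'$. The two constraints give $v\perp v'$, $\|v\|=\cosh(u/2)$ and $\|v'\|=\sinh(u/2)$.

Consider the vector with entries

$$
\Big(\frac{v_x}{\|v\|}\cos\frac\theta2+\frac{v_x'}{\|v'\|}\sin\frac\theta2\Big)^2 .
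$$

It is a probability vector for real $\theta$, and it equals $\mathbf z$ at $\theta=iu$. Composing it with $Q$ gives a trigonometric polynomial of degree at most $D$, bounded by $A$ on the real line. The maximum principle yields (6).

**An exact formula.** Let $P$ have $\kappa'+1\le\kappa+1$ support points. Let $1,\varphi_1,\dots,\varphi_{\kappa'}$ be a real orthonormal basis of $L^2(P)$, and put $P_w=(1+\sum_lw_l\varphi_l)P$. The point mass at a support point $x$ is $P_w$ with $w_l=\varphi_l(x)$.

Expand $Q(P_w)=\sum_{\mathbf j}c_{\mathbf j}w^{\mathbf j}$ over multi-indices. At the sample, the polar form of $w^{\mathbf j}$ is the average of the products $\prod_l\prod_{i\in I_l}\varphi_l(X_i)$ over disjoint sets $I_l$ of sizes $j_l$. There are

$$
M_{\mathbf j}=\frac{m!}{(m-|\mathbf j|)!\,\mathbf j!}
$$

such products. Distinct products are orthonormal, also across different $\mathbf j$. Hence $\mathbb EZ^2=\sum_{\mathbf j}c_{\mathbf j}^2/M_{\mathbf j}$.

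Let $W=\xi/\sqrt\Gamma$, where $\xi$ is a standard complex Gaussian vector in $\mathbb C^{\kappa'}$ and $\Gamma\sim\mathrm{Gamma}(m+1)$ is independent of it. The monomials in $W$ of degree at most $m$ are orthogonal, and

$$
\mathbb E|W^{\mathbf j}|^2=\mathbf j!\,\mathbb E\Gamma^{-|\mathbf j|}=1/M_{\mathbf j}.
$$

Consequently, $\mathbb EZ^2=\mathbb E|Q(P_W)|^2$.

By Cauchy–Schwarz, $\|P_W\|_1^2\le1+\|W\|^2$. Appending $\kappa-\kappa'$ Gaussian coordinates to $\xi$ can only increase the right side, which then has the law of $1/\Xi$. Applying (6) completes the proof. ∎

## B Proof of Theorem 5.3

Let $Y^*=\#\{i:\max\{J_i,\tilde J_i\}\ge B\}$, and write $Q_i=Q_{s_i,N_i}(P_i)$. Lemma 5.1 gives

$$
n-k(B)+\sum_{i\in U}Q_i\le Y^*.
$$

Condition on all tasks and pilots, and suppose $U$ is nonempty. The scores are then independent with means $Q_i$, and $\sum_U\mathbb EZ_i^2\le V$ by Lemma 5.2. Therefore

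$$
\mathbb E\prod_{i\in U}\Big(1+\lambda Z_i+\frac{\lambda^2Z_i^2}2\Big)\le\exp\Big(\lambda\sum_{i\in U}Q_i+\frac{\lambda^2V}2\Big).
$$

Every factor is positive, and $\lambda V/2+\log(1/\alpha)/\lambda=\sqrt{2V\log(1/\alpha)}$. Markov's inequality thus gives

$$
\Pr[\tilde Y>Y^*]\le\alpha .
\tag{7}
$$

If $U$ is empty, then $\tilde Y\le Y^*$ holds surely.

Unconditionally, $Y^*$ is a sum of independent indicators, each with mean at most $p=S+\beta(1-S)$. Hence $\Pr[\mathrm{CP}_{\delta-\alpha}(Y^*)>p]\le\delta-\alpha$. Together with (7), this shows that $\mathrm{CP}_{\delta-\alpha}(\tilde Y)\le p$ with probability at least $1-\delta$. Rearranging gives (5). ∎

**Domination of (3).** Let $\beta\le\delta/(n+1)$, $y=n-k(B)\ge1$ and $p_0=\mathrm{CP}_{\delta/(n+1)}(y)$. Coupling the Bernoulli trials gives

$$
\Pr[\mathrm{Bin}(n,p_0+\beta(1-p_0))\ge y]\le\frac{\delta}{n+1}+n\beta\le\delta.
$$

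So $(\mathrm{CP}_\delta(y)-\beta)/(1-\beta)\ge p_0$, which is at least the certificate from (3). For $y=0$, both certificates vanish.

**All thresholds at once.** Suppose all tasks use the same pilot size and rule. Compute $\tilde Y(B')$ for $B'=1/n,\dots,(n-1)/n$, with $\alpha/n$ in place of $\alpha$. Apply (7) with a union bound, and apply the DKW inequality (Massart, 1990) to the i.i.d. variables $\max\{J_i,\tilde J_i\}$. With probability at least $1-\delta$,

$$
\Pr[J\ge B]\ge\frac{\tilde Y(B')}n-\beta-\sqrt{\frac{\log(2/(\delta-\alpha))}{2n}}
$$

holds for every grid point $B'$ and every $B\le B'$.

## C Parameter Selection and Proof of Theorem 5.4

### C.1 The effective degree

For $\ell>0$, define

$$
d(\ell,m)=\inf_{u>0}\frac{\ell+2m\log\cosh u}{2u}.
$$

The bounds $0.4\min\{u,u^2\}\le\log\cosh u\le\min\{u,u^2/2\}$ give

$$
0.4\min\{m,\sqrt{m\ell}\}\le d(\ell,m)\le\min\{m,\sqrt{m\ell}\}.
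\tag{8}
$$

Since $\log\cosh u\ge u-\log2$, we have $d=m$ for $\ell\ge m\log4$. If $\ell=o(m)$, near-minimisers $u$ tend to zero, so $d\sim\sqrt{m\ell}$.

In the rest of this appendix, $\ell=\log(n/\sqrt m)$. Thus $\frac12\log n\le\ell\le\log n$.

### C.2 Parameters

Set

$$
\eta=\tfrac14(\log m)^{-1/4},\quad \kappa=\lceil1/\eta\rceil,\quad m_0=\lceil\eta m\rceil,\quad w=\sqrt{(\log m)/m_0},\quad \beta=m^{-2},\quad\alpha=\delta/n .
$$

Use $m_0$ pilot rollouts and $m'=m-m_0$ held-out rollouts per task. Let $\hat J_i$ and $\hat v_i$ be the pilot means of $X$ and $(X-B)^2$. Choose

$$
\tilde J_i=\hat J_i-w,\qquad U=\{i:\hat J_i-w<B\le\hat J_i+w\},
$$

$$
s_i=\sqrt{\hat v_i+\eta^2},\qquad N_i=N=\lfloor(1-2\eta)d\rfloor+1 .
$$

Hoeffding's inequality shows that $\tilde J_i$ fails with probability at most $\beta$. Also, $(1-\eta)m<m'+1\le m$, so $N-1\le m'$. Theorem 5.3 therefore applies. By regularity,

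$$
\Pr[i\in U]\le\Pr[|J-B|\le2w]+2\beta=O(w).
$$

### C.3 The noise is negligible

By the definition of $d$, for every $u\ge0$,

$$
2(N-1)u\le(1-2\eta)(\ell+2m\log\cosh u).
$$

Put $a=(1-2\eta)m$. Then

$$
\Psi(N-1,m',\kappa)\le e^{(1-2\eta)\ell}\,\mathbb E\,\Xi^{-a}
=e^{(1-2\eta)\ell}\prod_{j=1}^{\kappa}\frac{m'+j}{m'+j-a}
\le e^{(1-2\eta)\ell}\eta^{-\kappa}.
$$

It follows that

$$
\mathbb EV=O\Big(\frac{n^2}m\sqrt{\frac{\log m}{\eta}}\;\eta^{-\kappa}e^{-2\eta\ell}\Big).
$$

Here $2\eta\ell\ge\frac14(\log n)^{3/4}$, whereas $\kappa\log(1/\eta)=O((\log n)^{1/4}\log\log n)$. Since $d^2\le m\log n$, we conclude that

$$
\mathbb EV\cdot\log(1/\alpha)=o(n^2/d^2).
\tag{9}
$$

For all real $x$, $\log(1+x+x^2/2)\ge x-x^2/2$. Conditionally on tasks and pilots,

$$
\mathbb E\Big|\sum_U(Z_i-Q_i)\Big|\le\sqrt V,\qquad
\lambda\sum_U\mathbb EZ_i^2\le\sqrt{2V\log(1/\alpha)}.
$$

By (9), therefore, $\tilde Y\ge n-k(B)+\sum_UQ_i-o_P(n/d)$.

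Let $Y=\#\{i:J_i\ge B\}$. Each task counted by $Y$ has $\tilde J_i\ge B$, or lies in $U$, or has $\hat J_i+w<J_i$. The expected number of the last kind is at most $n\beta=o(n/d)$. Hence

$$
Y-\tilde Y\le\sum_{i\in U}\big(\mathbf 1\{J_i\ge B\}-Q_i\big)+o_P(n/d).
\tag{10}
$$

### C.4 The bias

Consider one task, and bound its contribution to (10) by Lemma 5.1. Since $s\ge\eta$, we have $\tau=O(1/(N\eta))$. The term $2\tau$ thus contributes $O(w/(N\eta))=o(1/d)$ in expectation.

Let $\mathcal G$ be the event that the task lies in $U$ and both pilot means are within $w$ of their expectations. The remaining part of the event $\{i\in U\}$ has probability at most $4\beta=o(1/d)$.

On $\mathcal G$, we have $|J-B|\le2w$. For large $m$, the rounded second moment $v=\mathbb E_P(X-B)^2$ satisfies $|\hat v-v|\le w+\eta^2/4\le\eta^2$. Therefore $v\le s^2\le v+2\eta^2$, and $v=\sigma^2+o(1)$. All $o(1)$ terms in this step are uniform on $\mathcal G$.

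With $T=\tan(\theta/2)$, the subtraction formula for the tangent gives

$$
R_P(\theta)=\mathbb Ey-T\,\mathbb E\frac{1+y^2}{1+yT}.
$$

Put $T_*=\mathbb Ey/(1+\mathbb Ey^2)=s(J-B)/(s^2+v)$. For $|T|\le2|T_*|$,

$$
|yT|\le|T|/s\le4w/\eta^2=o(1).
$$

So $R_P$ has its zero inside the window, at $T=(1+o(1))T_*$. Since $\sqrt v\le(s^2+v)/(2s)\le s$, we obtain

$$
\theta_P=(J-B)/\varsigma,\qquad 0<\varsigma\le2,\qquad \varsigma=\sigma+o(1).
$$

Substituting $J=B+t/N$ gives

$$
N\,\mathbb E[\mathbf 1_{\mathcal G}\,\mathcal E(N\theta_P)]
=\int_{|t|\le2wN}\mathbb E\big[\mathbf 1_{\mathcal G}\,\mathcal E(t/\varsigma)\,\big|\,J=B+t/N\big]\,f(B+t/N)\,dt .
$$

By (2), the integrand is at most a constant times $\min\{1,t^{-2}\}$. For $t\ne0$, the map $\varsigma\mapsto\mathcal E(t/\varsigma)$ extends continuously to $[0,2]$, with value $0$ at $0$. Regularity and the reverse Fatou lemma therefore bound the limit superior of the integral by

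$$
f(B)\,\mathbb E\int_{\mathbb R}\mathcal E(t/\sigma_B)\,dt=\pi f(B)\bar\sigma .
$$

### C.5 Completing the proof

The sum in (10) consists of $n$ i.i.d. contributions in $[0,1+A]$, counting zero for tasks outside $U$. Since $N\sim d$, each has mean at most $(\pi f(B)\bar\sigma+o(1))/d$. The variance of the sum is $O(n/d)$, and $n/d\to\infty$. Thus

$$
\frac{\tilde Y}n\ge\frac Yn-\frac{\pi f(B)\bar\sigma+o_P(1)}d .
$$

Regularity implies $0<S<1$. By the Berry–Esseen theorem, whenever $y/n\to S$,

$$
\mathrm{CP}_{\delta-\alpha}(y)=\frac yn+\Phi^{-1}(\delta)\sqrt{\frac{S(1-S)}n}+o(n^{-1/2}).
$$

The correction for $\beta$ in (5) costs at most $\beta=o(1/d)$. By monotonicity of $\mathrm{CP}$,

$$
S-(1-\varepsilon)\le S-\frac Yn-\Phi^{-1}(\delta)\sqrt{\frac{S(1-S)}n}+\frac{\pi f(B)\bar\sigma}d+o_P(n^{-1/2}+d^{-1}).
$$

The central limit theorem for $Y\sim\mathrm{Bin}(n,S)$ gives the stated bound on the $\gamma$-quantile. ∎

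## D Proof of Theorem 5.5

Identify a task with its return law $p$, and let $F$ be the distribution of $p$. The slices $\{J=x\}$ of the simplex vary continuously at the interior level $B$, and $F$ has a continuous positive density. This gives regularity, with $\bar\sigma>0$. Let $F_B$ be the conditional law of $p$ on the slice $\Sigma=\{J=B\}$.

The vector $\mathbf c$ of counts of the return values is sufficient for a task's rollouts. Write $M_{\mathbf c}(p)$ for its multinomial probability. For a signed measure $\nu$, put $\mathsf P_\nu(\mathbf c)=\int M_{\mathbf c}\,d\nu$.

Constants below may depend on $F$, $B$, the return values and $\eta$. A quantity is *negligible* if it decays faster than every power of $m$.

### D.1 An undetectable perturbation

**Lemma D.1.** *Fix $\eta\in(0,1/5)$. Let $m,\ell\to\infty$, and put*

$$
d=d(\ell,m),\qquad \epsilon_*=(\log m)^2e^{-(1+\eta)\ell/2}/d .
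$$

*There are signed measures $\nu$ on the simplex, of total mass zero, such that eventually:*

1. *$\nu\ge-(1-\eta/4)F$;*
2. *$\nu\{J>B\}\le-(1-5\eta)\pi f(B)\bar\sigma/d$;*
3. *$\sum_{\mathbf c}|\mathsf P_\nu(\mathbf c)|=O(\epsilon_*)$;*
4. *if $\ell=O(\log m)$, then $\max_{\mathbf c}|\mathsf P_\nu(\mathbf c)|=O\big((\log m)^{2\kappa-2}m^{1/2-\kappa}\epsilon_*\big)$.*

*Proof.* **Step 1: curves across the threshold.** Choose a compact subset $\Sigma_0$ of the relative interior of $\Sigma$ such that the measure

$$
\Lambda(dp)=(1-\eta)f(B)\,\sigma(p)\,\mathbf 1_{\Sigma_0}(p)\,F_B(dp)
$$

has total mass $|\Lambda|\ge(1-2\eta)f(B)\bar\sigma$. For $p$ in the relative interior of $\Sigma$, put $y_x=(x-B)/\sigma(p)$ and

$$
p_\theta(x)=p(x)\Big(\cos\frac\theta2+y_x\sin\frac\theta2\Big)^2 .
$$

Since $\mathbb E_py=0$ and $\mathbb E_py^2=1$, this is a probability vector for real $\theta$. Moreover,

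$$
J(p_\theta)-B=\sigma(p)\Big(\sin\theta+\mathbb E_p[y^3]\sin^2\frac\theta2\Big),\qquad \|p_{\theta+iu}\|_1=\cosh u .
\tag{11}
$$

The map $(p,\theta)\mapsto p_\theta$ is the identity at $\theta=0$, where $\partial_\theta J=\sigma(p)>0$. It is therefore a diffeomorphism near $\Sigma_0\times\{0\}$. In these coordinates, $F$ has a continuous density with respect to $F_B(dp)\,d\theta$, equal to $f(B)\sigma(p)$ at $\theta=0$.

**Step 2: gathering the mass.** Put

$$
j=\lceil\log^2m\rceil,\qquad k=\lceil\eta d/j\rceil,\qquad N=\lceil(1+\eta)(d+1)\rceil+kj,\qquad\theta_1=10/k .
$$

By (8), $d\ge0.4\sqrt m$. Hence $N=(1+2\eta+o(1))d$ and $\theta_1=O((\log m)^2/d)\to0$.

Consider the even, nonnegative trigonometric polynomial

$$
r(\theta)=\Big(\frac{\sin(k\theta/2)}{k\sin(\theta/2)}\Big)^{2j},
$$

which has degree less than $kj$ and satisfies $r(0)=1$. The ratio inside is an average of exponentials with frequencies at most $k/2$ in absolute value. Also, $|\sin((\theta+iu)/2)|\ge|\theta|/\pi$ for $|\theta|\le\pi$. So for such $\theta$ and all $u\ge0$,

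$$
|r(\theta+iu)|\le e^{kju}\,\bar r(\theta),\qquad \bar r(\theta)=\min\Big\{1,\frac{\pi}{k|\theta|}\Big\}^{2j}.
\tag{12}
$$

For $|\theta|>\theta_1$, we have $\bar r(\theta)\le e^{-2j}$, which is negligible.

On the circle, let $\mu$ be the measure with mass $(2\pi/N)r(\theta)$ at each multiple $\theta$ of $2\pi/N$, minus the measure $r(\theta)\,d\theta$. It has total mass zero because $\deg r<N$. It is symmetric and has an atom $2\pi/N$ at $0$. Hence $\mu((0,\theta_1])=-\pi/N$ up to a negligible error.

Let $\nu_0$ be the image of $\Lambda\otimes\mu$ under $(p,\theta)\mapsto p_\theta$. By (11), $J(p_\theta)-B$ has the sign of $\theta$ for $|\theta|\le\theta_1$ and $p\in\Sigma_0$. Thus $\nu_0\{J>B\}=-\pi|\Lambda|/N$ up to a negligible error.

**Step 3: positivity.** Split the image of the subtracted measure $\Lambda\otimes r\,d\theta$ into $\rho_1$, coming from $|\theta|\le\theta_1$, and the remainder $\rho_2$. By Step 1 and $r\le1$, eventually $\rho_1\le(1-\eta/2)F$. The mass $|\rho_2|$ is negligible.

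Let $q_0$ be the polynomial of degree at most $m$ on the simplex such that $\int q\,q_0\,dp=\int q\,d\rho_2$ for all polynomials $q$ of degree at most $m$. By the Markov brothers' inequality on segments, $|q_0|\ge\|q_0\|_\infty/2$ on the copy of the simplex shrunk by the factor $1/(4m^2)$ towards a maximiser of $|q_0|$. Therefore

$$
\|q_0\|_\infty^2\le Cm^{2\kappa}\int q_0^2\,dp\le Cm^{2\kappa}\|q_0\|_\infty|\rho_2|,
$$

so $\|q_0\|_\infty$ is negligible.

Define $\nu=\nu_0+\rho_2-q_0\,dp$. Then $\nu$ has total mass zero and $\mathsf P_\nu=\mathsf P_{\nu_0}$. Claim 1 holds because the density of $F$ is bounded below. Claim 2 follows from Step 2 and $(1-2\eta)/(1+2\eta)>1-4\eta$.

**Step 4: the effect on the data.** Choose $u>0$ with

$$
\ell+2m\log\cosh u\le2(d+1)u .
\tag{13}
$$

In particular, $(d+1)u\ge\ell/2$. It follows that

$$
e^{-(N-kj)u}\cosh^mu\le e^{-(1+\eta)\ell/2}.
$$

For fixed $p$ and $\mathbf c$, the function $T(\theta)=r(\theta)M_{\mathbf c}(p_\theta)$ is a real trigonometric polynomial. Its Fourier coefficients satisfy

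$$
\int M_{\mathbf c}(p_\theta)\,\mu(d\theta)=2\pi\sum_{l\ne0}\hat T(lN),\qquad
|\hat T(l)|\le\frac{e^{-|l|u}}{2\pi}\int_{-\pi}^{\pi}|T(\theta+iu)|\,d\theta .
$$

By (11), $p^*_\theta=|p_{\theta+iu}|/\cosh u$ is a probability vector, and $|M_{\mathbf c}(p_{\theta+iu})|=M_{\mathbf c}(p_\theta^*)\cosh^mu$. Using (12) and $e^{-Nu}\le1/2$, we obtain

$$
|\mathsf P_\nu(\mathbf c)|\le4e^{-(1+\eta)\ell/2}\iint\bar r(\theta)\,M_{\mathbf c}(p^*_\theta)\,d\theta\,\Lambda(dp).
\tag{14}
$$

Summing over $\mathbf c$ and using $\int\bar r=O(\theta_1)$ proves Claim 3.

Now suppose $\ell=O(\log m)$. Then (8) and (13) give $u=O(\sqrt{(\log m)/m})$. The range $|\theta|>\theta_1$ contributes negligibly to the integral in (14). For $|\theta|\le\theta_1$, we have $\|p^*_\theta-p\|_\infty=O((\log m)^2/\sqrt m)$.

Thus $p^*_\theta$ stays in a compact subset of the interior of the simplex, where $M_{\mathbf c}=O(m^{-\kappa/2})$ by Stirling's formula. By Hoeffding's inequality, $M_{\mathbf c}(p^*_\theta)$ is negligible unless $p$ lies within $O((\log m)^2/\sqrt m)$ of $\mathbf c/m$. The set of such $p$ has $\Lambda$-measure $O\big(((\log m)^2/\sqrt m)^{\kappa-1}\big)$. Substituting these bounds into (14) proves Claim 4. ∎

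### D.2 The testing argument

Fix $\eta\in(0,1/5)$, and take $\nu$ from Lemma D.1 with $\ell=\log(n/\sqrt m)$. Define $F'$ by

$$
\frac{dF'}{dF}=1-\frac{(1-\eta)z_{\gamma,\delta}}{\sqrt{nS(1-S)}}\big(\mathbf 1\{J\ge B\}-S\big).
$$

Its safety is $S'=S-(1-\eta)z_{\gamma,\delta}\sqrt{S(1-S)/n}$. By Claim 1, $G=F'+\nu$ is eventually a probability measure. By Claim 2,

$$
S_G:=G\{J>B\}\le S-(1-5\eta)\Delta .
$$

**The data do not distinguish $G$ from $F'$.** Under the uniform law on the simplex, all $\binom{m+\kappa}{\kappa}$ count vectors are equally likely. Hence $\mathsf P_{F'}(\mathbf c)\ge c\,m^{-\kappa}$, and

$$
\chi^2(\mathsf P_G\,\|\,\mathsf P_{F'})\le Cm^\kappa\max_{\mathbf c}|\mathsf P_\nu(\mathbf c)|\sum_{\mathbf c}|\mathsf P_\nu(\mathbf c)| .
$$

Every subsequence has a further subsequence of one of two types.

- If $\ell=O(\log m)$, Claims 3 and 4 bound the divergence by $(\log m)^{O(1)}(m/d^2)\,e^{-\eta\ell}/n=o(1/n)$.
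- If $\log m=o(\ell)$, Claim 3 alone bounds it by $O(m^\kappa\epsilon_*^2)\le n^{-1-\eta+o(1)}$.

So the divergence is $o(1/n)$. The laws of the full data under $G$ and $F'$ are therefore within $o(1)$ in total variation.

**Using soundness.** In $G$, replace each $p$ having $J(p)=B$ by its mixture with an arbitrarily small point mass at $x_0$. The new distribution has safety exactly $S_G$, and its data law is arbitrarily close to that of $G$. Soundness gives $\Pr_G[L>S_G]\le\delta$. Hence

$$
\Pr\nolimits_{F'}[L>S_G]\le\delta+o(1).
$$

Even if the tasks themselves were revealed, the likelihood ratio of $F$ to $F'$ would be an increasing function of $\#\{i:J_i\ge B\}$. This count is $\mathrm{Bin}(n,S)$ under $F$ and $\mathrm{Bin}(n,S')$ under $F'$. The Neyman–Pearson lemma and the central limit theorem give

$$
\Pr\nolimits_F[L>S_G]\le\Phi\big(\Phi^{-1}(\delta)+(1-\eta)z_{\gamma,\delta}\big)+o(1),
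$$

which is eventually less than $\gamma$. Thus $\mathrm{Gap}_\gamma(L)\ge S-S_G\ge(1-5\eta)\Delta$. Letting $\eta\downarrow0$ completes the proof. ∎

## E Proofs for Section 6

**Proof of Proposition 6.1.** Put $t=\frac12\sqrt{B(1-B)\log(1/\beta)/m}$ and $\varrho(x)=\Pr[\tilde J\ge B\mid J=x]$. The function $\varrho$ is a polynomial that is at most $\beta$ on $[0,B)$, and hence also at $B$.

For $x\in[B,\min\{1,B+t\}]$, the data-processing inequality gives

$$
\varrho(x)\log\frac1\beta-\log2\le m\,\mathrm{KL}\big(\mathrm{Ber}(x)\,\|\,\mathrm{Ber}(B)\big)\le\frac{mt^2}{B(1-B)}=\frac14\log\frac1\beta .
$$

Since $\beta\le1/4$, it follows that $\varrho(x)\le3/4$.

Write $\mu_0=\Pr[B\le J\le B+t]$ and $q=\Pr[\tilde J\ge B]$. Then $q\le\beta(1-S)+S-\mu_0/4$, so

$$
S'':=\frac{\max\{0,q-\beta\}}{1-\beta}\le S-\frac{\mu_0}4 .
$$

We now construct another performance variable $J'$ for the same bound $\tilde J$. As $\tilde J$ takes finitely many values, we can choose $B_-\in[0,B)$ such that it takes none in $(B_-,B)$. When $\tilde J\ge B$, set $J'=1$ with probability $S''/q$, using an independent coin. In all other cases, set $J'=B_-$.

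Then $\Pr[J'\ge B]=S''$. The bound never fails when $J'=1$. When $J'=B_-$, it fails with conditional probability $(q-S'')/(1-S'')\le\beta$. A bound-based rule must therefore output $L\le S''$ with probability at least $1-\delta$. Its input has the same law in both models, which proves the claim. ∎

**Proof of Proposition 6.2.** Apply Lemma D.1 with $\kappa=1$, $\eta=1/10$ and $\ell=6\log\log m$, and put $G=F+\nu$. By Claims 1 and 2 and by (8), $G$ is a probability measure with

$$
G\{J>B\}\le S-\frac{c}{\sqrt{m\log\log m}} .
$$

By Claim 3, the count distribution functions of $G$ and $F$ differ uniformly by $O(1/(\sqrt m\log m))=o(n^{-1/2})$.

By the DKW inequality, the empirical distribution function is within $r$ of the one under $F$ with probability at least $1-2e^{-2nr^2}$. Taking $r=(1-o(1))\sqrt{\log(2/\delta)/(2n)}$ shows that $G$ is feasible in the minimisation with probability at least $1-\delta-o(1)$. On that event, the certificate is at most $G\{J>B\}$. ∎
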